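# How many traps does a best-responding household need? Worst-case bounds for regularized equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract** Cruz Neto, Lopes, Soubeyran and Souza regularize an equilibrium problem by a weighted skew-symmetric mapping, and read the regularized solutions as traps through which a household passes. We ask whether these traps are needed when the problem is already well posed and only best responses are available. We consider smooth, strongly monotone bifunctions, strongly convex in the second argument, on a compact convex set in $\mathbb R^m$. The regularizer is fixed, smooth and strongly skew-symmetric, and $L$ bounds the conditioning of the data. Started at the equilibrium of the regularizer, damped best responses with slowly decreasing weights reach accuracy $\varepsilon$ in $O(L^7\log(2L/\varepsilon))$ steps. Conversely, suppose that $m$ is large and that the set and the regularizer are polynomially conditioned in $m$. Then there are random problems, with $L$ polynomial in $m$, on which reaching accuracy $1/L$ with polynomially many responses requires, with high probability, visiting the traps of a fine net of weights. In this setting, a set of admissible weights supports a polynomial method if and only if it is dense in $[0,\infty)$.

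**Keywords** Equilibrium problem · Skew-symmetric regularization · Best response · Query complexity · Traps · Household behavior

## 1 Introduction

Let $K\subset\mathbb R^m$ be nonempty, compact and convex, and let $F:K\times K\to\mathbb R$ vanish on the diagonal. A solution of the equilibrium problem $EP(F,K)$ is a point $x^*\in K$ with $F(x^*,y)\ge0$ for all $y\in K$. Cruz Neto et al. (2022) regularize it by

$$F_\lambda=F+\lambda G,\qquad G(x,y)=\varphi(x,y)-\varphi(x,x),\qquad\lambda\ge0,$$

where $\varphi$ is skew-symmetric, that is, $G(x,y)+G(y,x)\le0$. They consider points $x^k\in K$ satisfying

$$F_{\lambda_k}(x^k,y)\ge-\delta_k\qquad\forall y\in K,\tag{1}$$

and prove that their cluster points solve $EP(F,K)$ when $\lambda_k,\delta_k\to0$. In their version of Becker's (1965) household model, $x^*$ is a *desire* and a solution $x_\lambda$ of $EP(F_\lambda,K)$ is a *trap*.

A household does not solve equilibrium problems, however. Given its experience $x$ and the weight $\lambda$, it solves a static program, whose solution is the *response*

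$$h_\lambda(x)=\arg\min_{y\in K}F_\lambda(x,y).\tag{2}$$

A trap is a fixed point of $h_\lambda$, so it seems no easier to find than the desire. If $F$ is strongly monotone, regularization is not needed for existence, uniqueness or stability either. This suggests a question: *are the intermediate traps of any use to a household that can only respond, and how many of them does it need?*

Convergence of best responses is known under additional structure. Examples are concave-convex zero-sum games (Hofbauer and Sorin 2006), stable population games (Hofbauer and Sandholm 2009) and classes of network games (Parise and Ozdaglar 2019). Gap function methods (Mastroeni 2003) move toward a response, under conditions on $\nabla_xF$ which do not follow from monotonicity; see Bigi and Passacantando (2015). The recent preprint arXiv:2612.39751 proves local convergence of continuous best-response dynamics under strong monotonicity, and constructs strongly monotone games with attracting periodic orbits. Lower bounds are known for general fixed points (Hirsch et al. 1989), for best-response oracles in matrix games (Hazan and Koren 2016), and for retraining oracles without monotonicity (Anagnostides et al. 2026). These lower bounds concern a single response map, whereas our methods may query the whole family (2).

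We give two answers, under the smoothness, strong monotonicity and strong convexity assumptions of Sect. 2.

First, the traps suffice. Starting from the solution of $EP(G,K)$, one damped response per weight produces a sequence satisfying (1). It converges to $x^*$ linearly, at a rate polynomial in the condition number and independent of the dimension (Theorem 1).

Second, in the worst case the traps cannot be skipped. Take any regularizer in our class and any feasible set with interior, in sufficiently high dimension. We construct random problems on which an accurate method must either use exponentially many responses (in a power of $m$), or come close to a trap in each interval of a fine grid of weights (Theorem 2). The method may be randomized and may choose its weights adaptively. Corollary 1 deduces the density criterion stated in the abstract. We know of no earlier result showing that every efficient best-response method has to visit a regularization path.

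Section 2 fixes the setting. Sections 3 and 4 prove the two theorems. Section 5 returns to the household, and Sect. 6 concludes.

## 2 Preliminaries

Throughout, $\operatorname{diam}K\le1$ and $L\ge1$. We write $\nabla_1,\nabla_2$ for the partial gradients of a bifunction.

**Definition 1** A bifunction $\Phi$ is *$L$-regular* if, for all $x,y\in K$:

- (H1) $\Phi(x,x)=0$ and $\Phi(x,\cdot)$ is convex on $K$;
- (H2) $\Phi(x,y)+\Phi(y,x)\le-\|x-y\|^2$;
- (H3) $\Phi$ is $C^3$ near $K\times K$, and its derivatives of orders $1,2,3$ at $(x,y)$ have operator norm at most $L$.

We denote by $\mathcal F(K,L)$ the set of $L$-regular $F$ for which every $F(x,\cdot)$ is $1$-strongly convex.

We take $F\in\mathcal F(K,L)$ and an $L$-regular $G$. For $G$, condition (H2) is the strong skew-symmetry (A4) of Cruz Neto et al. (2022), with modulus one. The function $G(x,\cdot)$ may be affine.

By Fan (1972), a continuous bifunction satisfying (H1) has an equilibrium on a compact convex set. Hence $x_\lambda$ exists, and it is unique by (H2). The *gap*

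$$V_\lambda(x)=-\min_{y\in K}F_\lambda(x,y)\ge0$$

is the smallest error with which $x$ satisfies (1). Our assumptions give

$$|F|\le L,\qquad|G|\le L,\qquad\|x-x^*\|^2\le-F(x,x^*)\le V_0(x).\tag{3}$$

**Definition 2** A *response method* knows $K$, $G$, $L$ and the required accuracy, but not $F$. It makes successive queries $(x,\lambda)\in K\times[0,\infty)$, receives $h_\lambda(x)$ for each, and finally outputs a point of $K$. Its memory, computation and randomness are unrestricted.

We shall use two known results.

**Lemma 1** (Kirszbraun 1934) *A Lipschitz map from a subset of $\mathbb R^n$ to $\mathbb R^n$ extends to $\mathbb R^n$ with the same Lipschitz constant.*

**Lemma 2** *Let $E$ be an $n\times N$ matrix with columns $e_j$ and independent entries, uniform on $\{\pm n^{-1/2}\}$. For fixed $w\in\mathbb R^n$, $\xi,\xi'\in\mathbb R^N$ and $0<\varepsilon\le1/2$,*

$$\mathbb P\big(|\langle e_j,w\rangle|>\varepsilon\|w\|\big)\le2e^{-n\varepsilon^2/2},$$

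$$\mathbb P\big(|\langle E\xi,E\xi'\rangle-\langle\xi,\xi'\rangle|>\varepsilon\|\xi\|\|\xi'\|\big)\le4e^{-n\varepsilon^2/8}.$$

The first bound is Hoeffding's (1963) inequality. The second follows by polarization from the norm estimate of Achlioptas (2003).

## 3 Regularized response algorithm

Put

$$\bar\delta=\frac1{144L^4},\qquad\kappa=\frac1{1728L^7}.$$

The next lemma is a quantitative local form of gap descent. Its threshold does not depend on the strong convexity modulus $\mu$. This matters because that modulus may degenerate for $F_\lambda/(1+\lambda)$ as $\lambda\to\infty$.

**Lemma 3** *Let $\Phi$ be $L$-regular and $\mu$-strongly convex in its second argument, with $0<\mu\le1$. Let $V$ be its gap and $y$ its response at $x$. If $V(x)\le\bar\delta$ and $0\le\theta\le\mu/(2L^2)$, then*

$$V(x+\theta(y-x))\le(1-\theta)V(x).$$

*Proof* Write $d=y-x$, $r=\|d\|$, $V=V(x)$ and $q(s,t)=\Phi(x+sd,x+td)$ on $[0,1]^2$. The partial derivatives of $q$ of order $j\le3$ are bounded by $Lr^j$. We claim that

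$$q_1(0,1)\ge V+r^2/2.\tag{4}$$

Suppose that $r\le1/L$. By (H1) and (H2),

$$q(t,t)-q(t,0)-q(0,t)+q(0,0)\ge t^2r^2,$$

so $q_{12}(0,0)\ge r^2$ and $q_{12}(0,t)\ge r^2-Lr^3t$. By (H1), $q_1(0,0)=-q_2(0,0)\ge V$. Integration in $t$ gives (4).

Suppose that $r>1/L$, and let $s=1/(6L)$. We have

$$0=q(s,s)\le(1-s)q(s,0)+sq(s,1),\qquad q(s,0)\le-q(0,s)-s^2r^2\le V-s^2r^2.$$

Thus $q(s,1)\ge(1-s)(sr^2-V/s)$. Taylor's formula gives $q(s,1)\le-V+sq_1(0,1)+Ls^2r^2/2$. Consequently

$$q_1(0,1)\ge\frac Vs+\Big(1-s-\frac{Ls}2\Big)r^2-\frac V{s^2}\ge V+\frac34r^2-\frac1{4L^2},$$

and (4) follows again.

For every $y'\in K$, strong convexity, (H3) and (4) now yield

$$\begin{aligned}\Phi(x+\theta d,y')&\ge-V+\frac\mu2\|y'-y\|^2+\theta q_1(0,1)-L\theta r\|y'-y\|-\frac L2\theta^2r^2\\&\ge-(1-\theta)V+\frac{\theta r^2}2-\frac{L^2\theta^2r^2}\mu\ \ge\ -(1-\theta)V.\qquad\square\end{aligned}$$

Let $x^0$ solve $EP(G,K)$; this point does not depend on $F$. Choose weights with

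$$\lambda_0\ge144L^5,\qquad(1-\kappa)\lambda_k\le\lambda_{k+1}\le\lambda_k,\tag{5}$$

and iterate

$$x^{k+1}=x^k+\theta_k\big(h_{\lambda_k}(x^k)-x^k\big),\qquad\theta_k=\frac1{2L^2(1+\lambda_k)}.\tag{6}$$

Taking one step for each value of the parameter is the idea of iterative regularization (Bakushinskii and Polyak 1974).

**Theorem 1** *Let $F\in\mathcal F(K,L)$, let $G$ be $L$-regular, and define $x^k$ as above. For every $k$:*

- (i) *$x^k$ satisfies (1) with $\delta_k=\bar\delta\lambda_k$;*
- (ii) *$F_{\lambda_k}(x^k,x^{k+1})\le0$;*
- (iii) *$\|x^k-x^*\|^2\le V_0(x^k)\le2L\lambda_k$.*

*In particular, $\lambda_k=144L^5(1-\kappa)^k$ gives $\|x^k-x^*\|\le\varepsilon<1$ after $O(L^7\log(2L/\varepsilon))$ responses.*

*Proof* Since $G(x^0,\cdot)\ge0$, we have $V_{\lambda_0}(x^0)\le L\le\bar\delta\lambda_0$. Assume (i) at step $k$, and write $\lambda=\lambda_k$ and $\lambda_{k+1}=(1-a)\lambda$, with $0\le a\le\kappa$. Lemma 3 applies to $F_\lambda/(1+\lambda)$ with $\mu=1/(1+\lambda)$, and gives

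$$V_\lambda(x^{k+1})\le(1-\theta_k)\bar\delta\lambda.$$

By (3),

$$V_0(x^{k+1})\le\min\{L,2L\lambda\}\le\frac{3L\lambda}{1+\lambda}=6L^3\theta_k\lambda.$$

Since $F_{\lambda_{k+1}}=(1-a)F_\lambda+aF$ and $6aL^3\le\bar\delta/2\le(1-a)\bar\delta$, we obtain

$$V_{\lambda_{k+1}}(x^{k+1})\le(1-a)(1-\theta_k)\bar\delta\lambda+6aL^3\theta_k\lambda\le\bar\delta\lambda_{k+1}.$$

This proves (i). Assertion (ii) follows from (H1), and (iii) from (i) and (3). $\square$

**Remark 1** Once $2L\lambda_k\le\bar\delta$, Lemma 3 applies to $F$ itself, and the iteration can continue with weight zero. This variant uses $O(L^7\log2L)$ different weights, whatever the accuracy, and $O(L^7\log2L+L^2\log(1/\varepsilon))$ responses.

**Remark 2** Suppose that $F$ satisfies (H1) and (H3) but is only monotone, while $G\in\mathcal F(K,L)$. For $0<t\le1$ we have $G+F/t\in\mathcal F(K,2L/t)$, and the responses of this bifunction are $h_{t(1+\lambda)}$. Theorem 1 therefore gives $V_0(x^k)\le2Lt$ after $O((L/t)^7\log(2L/t))$ responses.

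## 4 Necessity of the intermediate traps

Fix an integer $\ell\ge2$. For $1\le i\le\ell^2$, call a query $(x,\lambda)$ an *$i$-visit* if

$$\frac{i-1}\ell<\lambda<\frac i\ell\qquad\text{and}\qquad\|x-x_\lambda\|\le\ell^{-3}\|x_\lambda-x^*\|.\tag{7}$$

Such a query uses a weight in the $i$-th interval, at a point much closer to the trap than the trap is to the desire.

**Theorem 2** *There is an absolute constant $C$ with the following property. Let $\ell,D\ge2$ be integers and let $m>10^{11}\ell^2D^4$. Assume that $K\subset\mathbb R^m$ contains a ball of radius $1/L_0$ and that $G$ is $L_0$-regular. Put $L=(mL_0)^C$.*

*Then there is a random $F$, taking finitely many values in $\mathcal F(K,L)$, such that every response method making fewer than $2^D$ queries satisfies the following with probability at least $1-\ell^22^{-D}$: if its output is within $1/L$ of $x^*$, then it has made an $i$-visit for every $i=1,\dots,\ell^2$.*

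*This remains true if each answer also contains the value and the derivatives of $F$ at $(x,h_\lambda(x))$.*

We hide one contraction for each interval of weights, and mask it by a smooth maximum. The mask can fail only near the traps of that interval.

Several tools are borrowed. Revealing random directions one at a time is standard in oracle complexity; see Carmon et al. (2020). Masking by a maximum is related to the wall function of Bubeck et al. (2019). The dyadic sets below are those of the Rademacher–Menshov argument.

### 4.1 A hidden contraction

Put

$$N=2^D,\qquad n=10^{11}D^4,\qquad\omega=10^{-4}/D,\qquad\tau=\omega/\sqrt D,\qquad\gamma=\omega/D.$$

Let $E$ be as in Lemma 2, with unit columns $e_0,\dots,e_{N-1}$. For $0\le k<N$, call $w\in\mathbb R^n$ *$k$-blind* if $|\langle e_j,w\rangle|\le\tau\|w\|/2$ for all $j\ge k$. A $k$-blind point is also $(N-1)$-blind.

**Lemma 4** *One can associate with $E$ smooth maps $f,v^0,\dots,v^{N-1}:\mathbb R^n\to\mathbb R^n$ such that, with $v=v^{N-1}$:*

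- (i) *$f$ is $(1-2\gamma)$-Lipschitz, $\|f\|\le4$, $\|v^k\|\le1$, and the derivatives of these maps up to order three are bounded by a fixed power of $n$;*
- (ii) *$v^k$ depends only on $e_0,\dots,e_k$, and $v=v^k$ near every $k$-blind point;*
- (iii) *outside an event of probability at most $36N^2e^{-14D}$, every $(N-1)$-blind $w$ satisfies*

$$\langle w-f(w),v(w)\rangle\ge\gamma/4,\qquad\|w-w^*\|\ge1/4,$$

*where $w^*$ is the fixed point of $f$.*

*Proof* An integer $t\in[0,N)$ lies in one half-open dyadic interval of each length $2,4,\dots,2^D$. Divide the $D$ midpoints of these intervals into the set $I_t^-$ of those at most $t$ and the set $I_t^+$ of the others. If $t'<t$, the midpoint of the smallest dyadic interval containing both belongs to $I_{t'}^+\cap I_t^-$. In $\mathbb R^N$, define

$$\bar u_t=\mathbf1_{\{t\}}+D^{-1/2}\mathbf1_{I_t^-},\qquad\bar a_t=-D^{-1/2}\mathbf1_{I_t^+}.$$

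Then $\langle\bar a_{t'},\bar u_t\rangle$ is zero for $t'\ge t$ and at most $-1/D$ for $t'<t$. Let $u_t=E\bar u_t$ and $a_t=E\bar a_t$. Note that $u_t$ depends only on $e_0,\dots,e_t$, and that $a_{N-1}=0$.

Call $E$ *good* if it preserves, within $\omega$, all inner products among the $3N$ vectors $\mathbf1_{\{t\}},\bar u_t,\bar a_t$. Their norms are at most two. By Lemma 2, the probability that $E$ is not good is at most $36N^2e^{-n\omega^2/128}\le36N^2e^{-14D}$. For good $E$ and $t\ne t'$,

$$\|u_t\|\le3,\qquad\|a_t\|\le2,\qquad\langle a_t-a_{t'},u_t-u_{t'}\rangle\ge\frac1{2D}.$$

With $\alpha=1/(32D)$, it follows that

$$\|u_t-u_{t'}-\alpha(a_t-a_{t'})\|^2\le\|u_t-u_{t'}\|^2-\frac1{64D^2}\le(1-2\gamma)^2\|u_t-u_{t'}\|^2.$$

Lemma 1, followed by projection onto a ball, gives a $(1-2\gamma)$-Lipschitz map $f_0$ with $\|f_0\|\le4$ and $f_0(u_t)=u_t-\alpha a_t$. If $E$ is not good, take $f_0=0$.

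Let $t_k(w)$ be the smallest $t\in\{0,\dots,k\}$ such that

$$|\langle e_j,w\rangle|\le\tau(1+\|w\|)\tag{8}$$

for all $t\le j<k$. Put $v_0^k(w)=(w-u_t)/\|w-u_t\|$ with $t=t_k(w)$, where $0/0=0$.

Let $\varrho=\gamma/12$. Define $f$ and $v^k$ by convolving $f_0$ and $v_0^k$ with a product of $n$ copies of a fixed smooth probability density, rescaled to have support in $[-\varrho/\sqrt n,\varrho/\sqrt n]$. This kernel is supported in the ball of radius $\varrho$. Its partial derivatives of order $j\le3$ have $L^1$ norm $O((\sqrt n/\varrho)^j)$. This proves (i).

Within distance $2\varrho$ of a $k$-blind point, (8) holds for all $j\ge k$, because $3\varrho\le\tau$. Hence $t_k=t_{N-1}$ there, which proves (ii).

Now let $E$ be good, and let $w$ satisfy (8) for all $j\ge t$, where $t<N$. With $r=\|w-u_t\|$,

$$r\ge\langle e_t,u_t-w\rangle\ge1-\omega-\tau(4+r),$$

so $r\ge1/2$ and $1+\|w\|\le9r$. Therefore $|\langle a_t,w-u_t\rangle|\le9\sqrt D\tau r+\omega\le11\omega r$. Since $I-f_0$ is $2\gamma$-strongly monotone,

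$$\Big\langle w-f_0(w),\frac{w-u_t}r\Big\rangle\ge2\gamma r-11\alpha\omega\ge\frac\gamma2.\tag{9}$$

If $w$ is $(N-1)$-blind, (9) applies at every $\tilde w$ within $\varrho$ of $w$, with $t=t_{N-1}(\tilde w)$. The vectors $w-f(w)$ and $\tilde w-f_0(\tilde w)$ differ by at most $3\varrho=\gamma/4$. Averaging gives the first inequality of (iii).

Finally, $f_0$ fixes $u_{N-1}$ and $\|f-f_0\|\le\varrho$, so $\|w^*-u_{N-1}\|\le\varrho/(2\gamma)=1/24$. The bound $r\ge1/2$ with $t=N-1$ gives the second inequality. $\square$

### 4.2 The bifunction

Set

$$J=\ell^2,\qquad M=\frac{400}\gamma,\qquad\eta=\frac1{M^2},\qquad\zeta=\frac1{4JM^3},$$

$$Z=3JM^3,\qquad R=10\ell^3Z,\qquad R_i=\big(i-\tfrac12\big)R.$$

Take independent copies $E_1,\dots,E_J$ of $E$, with the associated $f_i,v_i,v_i^k,w_i^*$. Write points of $\mathbb R^m$ as

$$x=(z,w_1,\dots,w_J),\qquad y=(z',w_1',\dots,w_J'),$$

where $w_i\in\mathbb R^n$ and $z\in\mathbb R^{m-Jn}$.

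Fix a smooth $\chi:\mathbb R\to[0,1]$ with $|\chi'|\le2$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put

$$T_i(x)=\chi\Big(\frac{\|x\|-R_i}Z\Big)f_i(w_i),\qquad T=(0,T_1,\dots,T_J).$$

Thus $\|T_i\|\le4$ and $\|T\|\le4\ell$.

Fix also a smooth convex $\psi$ with $\psi(t)=\max\{t,0\}$ for $|t|\ge1$, and let $\sigma(P,Q)=Q+\psi(P-Q)$. The function $\sigma$ is convex and nondecreasing in both arguments. It equals $\max\{P,Q\}$ when $|P-Q|\ge1$, and

$$Q\le\sigma(P,Q)\le\max\{P,Q+1\}.\tag{10}$$

Define

$$\begin{aligned}P_i(x,y)&=\langle w_i-T_i(x),w_i'-w_i\rangle,\\Q_i(x,y)&=\eta\|w_i'+Mv_i(w_i)\|^2+\zeta\|y-x\|^2-\tfrac12\|w_i\|^2-36,\\\Psi(x,y)&=\langle z,z'-z\rangle+\zeta\|y-x\|^2+\sum_{i=1}^J\sigma\big(P_i(x,y),Q_i(x,y)\big).\end{aligned}$$

**Lemma 5** *The bifunction $\Psi$ is smooth, vanishes on the diagonal, and is $2\zeta$-strongly convex in $y$. Moreover,*

$$\Psi(x,y)+\Psi(y,x)\le-\gamma\|x-y\|^2,\qquad\nabla_2\Psi(x,x)=x-T(x).$$

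*Proof* Smoothness and strong convexity follow from the properties of $\sigma$. Write $r=\|y-x\|$ and $r_i=\|w_i'-w_i\|$. Since $\|w_i'+Mv_i(w_i)\|^2\le3(r_i^2+\|w_i\|^2+M^2)$,

$$Q_i(x,y)+1\le3\eta r_i^2+\zeta r^2-\tfrac25\|w_i\|^2-32.\tag{11}$$

Hence $\sigma(P_i,Q_i)=P_i$ near the diagonal, which gives both assertions about the diagonal. We also have

$$P_i(y,x)\le-r_i^2+(\|w_i\|+4)r_i\le-\tfrac14r_i^2+\tfrac25\|w_i\|^2+32,\tag{12}$$

$$P_i(x,y)+P_i(y,x)\le-r_i^2+\|T_i(y)-T_i(x)\|r_i\le-2\gamma r_i^2+\frac8Zr^2.\tag{13}$$

By (10), the contribution of the $i$-th summand to $\Psi(x,y)+\Psi(y,x)$ is at most the largest of four sums. One is bounded in (13). The two mixed sums are at most $-(\frac14-3\eta)r_i^2+\zeta r^2$, by (11) and (12). The last is at most $-(\frac15-6\eta)r_i^2+2\zeta r^2$, by (11). All four are thus bounded by the right side of (13), and

$$\Psi(x,y)+\Psi(y,x)\le-2\gamma r^2+\frac{8(J+1)}Zr^2\le-\gamma r^2.\qquad\square$$

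We now place $\Psi$ inside $K$. By (H1) and (H2), the map $B(x)=\nabla_2G(x,x)$ is $1$-strongly monotone. Consider two antipodal points at distance $1/(2L_0)$ from the center of the given ball. At one of them, $b=B(x)$ has norm at least $1/(2L_0)$. After a rigid motion, this point is the origin and $\hat b=-b/\|b\|$ lies in the $z$-space. The ball of radius $1/(2L_0)$ about the origin lies in $K$. Put

$$\Omega=\frac{4JR}\zeta,\qquad s=\frac\eta{4L_0^2\Omega^2},\qquad\beta=\frac{s\|b\|}{\ell R},\qquad F(sx,sy)=\beta\Psi(x,y).$$

Since $\gamma\beta/s^2\ge\zeta\beta/s^2\ge1$, the bifunction $F$ satisfies (H1) and (H2), and is $1$-strongly convex in its second argument. All our parameters and their reciprocals are bounded by a fixed power of $mL_0$, and $\hat K=K/s$ lies in the ball of radius $1/s$. By Lemma 4(i) and the chain rule, a sufficiently large absolute constant $C$ ensures that

$$F\in\mathcal F(K,L),\qquad1/L<s/4.$$

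The solution is $x^*=s\hat x^*$, where $\hat x^*=(0,w_1^*,\dots,w_J^*)$ is a fixed point of $T$.

From now on we work on $\hat K$. There the regularized bifunction is $\beta(\Psi+\nu\hat G)$, where

$$\nu=\ell R\lambda,\qquad\hat G(x,y)=\frac{G(sx,sy)}{s\|b\|}.$$

The closed ball of radius $\Omega$ about the origin lies in the interior of $\hat K$. By (H3),

$$\|\nabla_2\hat G(x,y)+\hat b\|\le\eta/\Omega\qquad\text{if }\|x\|,\|y\|\le\Omega.\tag{14}$$

### 4.3 Responses away from the traps

Let $\Psi^{(i)}$ be obtained from $\Psi$ by replacing $\sigma(P_i,Q_i)$ with $Q_i$. Then $\Psi^{(i)}\le\Psi$, and $\Psi^{(i)}$ depends on $E_i$ only through $v_i$.

**Lemma 6** *Let $E_i$ be good and $\lambda\ge0$. Let $x\in\hat K$ satisfy $\|x\|\le R_i+Z$, with $w_i$ being $(N-1)$-blind for $E_i$. Let $y$ minimize $\Psi^{(i)}(x,\cdot)+\nu\hat G(x,\cdot)$ on $\hat K$. If*

$$P_i(x,y)\ge Q_i(x,y)-1,\tag{15}$$

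*then $(sx,\lambda)$ is an $i$-visit.*

*Proof* *Step 1: the optimality condition.* Put $r=\|y-x\|$. Since $\|x\|\le JR$, (15) gives $\zeta r^2\le2JRr+(JR)^2$. Hence $r\le3JR/\zeta$ and $\|y\|\le\Omega$. Thus $y$ is interior, and $\nabla_2\Psi^{(i)}(x,y)=-\nu\nabla_2\hat G(x,y)$.

Let $\pi_j=\psi'(P_j-Q_j)\in[0,1]$ for $j\ne i$, let $\pi_i=0$, and put

$$\vartheta=\zeta\Big(1+\sum_j(1-\pi_j)\Big)\le\frac\eta{2M}.$$

The $z$-component of $\nabla_2\Psi^{(i)}(x,y)$ is $z+2\vartheta(z'-z)$, whose norm is at most $\Omega/2$. By (14), $\nu\le\Omega$. Using (14) again, we get

$$\|z+2\vartheta(z'-z)-\nu\hat b\|\le\eta\tag{16}$$

and, for every $j$,

$$\big\|\pi_j(w_j-T_j(x))+2\eta(1-\pi_j)(w_j'+Mv_j(w_j))+2\vartheta(w_j'-w_j)\big\|\le\eta.\tag{17}$$

*Step 2: $\|x\|>R_i$, and $y$ is close to $x$.* Let $\xi=w_i'+Mv_i(w_i)$. For $j=i$, (17) yields

$$2\eta\|\xi\|\le\eta+2\vartheta(M+\|w_i\|),\qquad\text{so}\qquad\|\xi\|\le1+\frac{\|w_i\|}{2M}.$$

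Substituting $w_i'=\xi-Mv_i(w_i)$ in (15), we obtain

$$\zeta r^2+\tfrac12\|w_i\|^2\le37+4\|w_i\|+(\|w_i\|+4)\|\xi\|-M\langle w_i-T_i(x),v_i(w_i)\rangle.$$

The first three terms on the right sum to at most $41+6\|w_i\|+\|w_i\|^2/20$. Since $6\|w_i\|\le36+\|w_i\|^2/4$,

$$\zeta r^2+\tfrac15\|w_i\|^2\le77-M\langle w_i-T_i(x),v_i(w_i)\rangle.\tag{18}$$

If $\|x\|\le R_i$, then $T_i(x)=f_i(w_i)$, and Lemma 4(iii) bounds the right side by $77-100<0$. This is impossible, so

$$R_i<\|x\|\le R_i+Z.\tag{19}$$

Moreover, (18) gives $\zeta r^2\le77+M(\|w_i\|+4)-\|w_i\|^2/5\le2M^2$. Hence $r\le\ell M^3$.

*Step 3: $x$ is close to $\nu\hat b$.* Let $c_j=\pi_j+2\eta(1-\pi_j)\ge2\eta$. From (17),

$$c_j\|w_j\|\le c_j(r+M)+\eta(r+1),$$

so $\|w_j\|\le2\ell M^3$ for all $j$. By (16), $\|z-\nu\hat b\|$ satisfies the same bound. Therefore

$$\|x-\nu\hat b\|\le2\ell M^3\sqrt{J+1}\le Z-4\ell-1.\tag{20}$$

Together with (19), this gives $R_i-Z\le\nu\le R_i+2Z$. As $2Z<R/2$, we conclude that $(i-1)/\ell<\lambda<i/\ell$.

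*Step 4: the trap is close to $\nu\hat b$.* Let $u=x_\lambda/s$ and $p=\nu\hat b\in\hat K$. The optimality condition at $u$ and the monotonicity of $B$ give

$$0\le\langle u-T(u)+\nu\nabla_2\hat G(u,u),p-u\rangle\le\langle u-T(u)+\nu\nabla_2\hat G(p,p),p-u\rangle.$$

By (14), $\|\nu\nabla_2\hat G(p,p)+p\|\le1$. It follows that $\|u-p\|\le4\ell+1$. Hence $\|x-u\|\le Z$ by (20), whereas

$$\|u-\hat x^*\|\ge\nu-8\ell-1\ge R/2-2Z\ge\ell^3Z.$$

This proves (7). $\square$

*Proof of Theorem 2* Fix $i$, the matrices $E_j$ with $j\ne i$, and the random choices of the method. We may assume that the method is defined, and stops in time, on arbitrary sequences of answers. Number its queries from zero, and count its output as a last query, whose number is at most $N-1$.

Consider a simulated run. In it, query number $k$, written $(sx,\lambda)$, is answered as if $\Psi$ were the following smooth bifunction:

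- if $\|x\|\le R_i+Z$, the bifunction $\Psi^{(i)}$ with $v_i$ replaced by $v_i^k$;
- if $\|x\|>R_i+Z$, the bifunction $\Psi$ with $v_i$ replaced by $v_i^k$ and $T_i$ replaced by zero.

By Lemma 4(ii) and induction, query $k$ of this run depends only on the columns $e_0,\dots,e_{k-1}$ of $E_i$. By Lemma 2, with probability at least $1-2N^2e^{-125D}$, the block $w_i$ of query $k$ is $k$-blind for every $k$. Assume this, and assume that $E_i$ is good. We have excluded an event of probability at most $38\cdot4^De^{-14D}\le2^{-D}$.

Suppose that the true and simulated runs agree up to a query which is not an $i$-visit. We show that their answers agree, including values and derivatives.

If $\|x\|>R_i+Z$, this holds because $T_i=0$ near $x$ and $v_i=v_i^k$ near $w_i$. Otherwise, the simulated response corresponds to the point $y$ of Lemma 6, and that lemma gives $P_i(x,y)<Q_i(x,y)-1$. Hence $\Psi=\Psi^{(i)}$ near $(x,y)$, where both coincide with the simulated bifunction. Since $\Psi\ge\Psi^{(i)}$ everywhere, $y$ is also the true minimizer.

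Consequently, a true run with no $i$-visit has the same output as the simulated run. The $i$-th block of that output is $(N-1)$-blind. By Lemma 4(iii), its distance from $x^*$ is at least $s/4>1/L$. A union bound over $i$ completes the proof. $\square$

**Remark 3** The obstruction concerns the information contained in responses. A method that could evaluate $\nabla_2F(x,x)$ at will would face a strongly monotone Lipschitz variational inequality, which projected gradient steps solve in polynomially many evaluations. Theorem 2 also assumes a fixed regularizer, as in (1). It does not cover proximal terms recentered at each iterate.

## 5 Application to Becker's household behavior theory

Cruz Neto et al. (2022) use the variational rationality approach of Soubeyran (2009). A household with experience $x$ obtains utility $g_x(y)$ from a bundle of activities $y$ in its budget set $K$, and bears a cost $C_x(y)$. Then

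$$F(x,y)=g_x(x)-g_x(y),\qquad\varphi(x,y)=C_x(y),$$

and $h_\lambda(x)$ maximizes $g_x(y)-\lambda C_x(y)$ on $K$. A move from $x$ to $y$ is *worthwhile* when $F_\lambda(x,y)\le0$.

Theorem 1 supplies a behavior that generates a succession of almost traps. In each period the household solves its static program, moves part of the way toward the solution, and slightly lowers the weight of costs. Every move is worthwhile.

To express the converse, fix a family $(K_m,G_m)$, $m\ge2$, and a constant $a$. Suppose that $K_m\subset\mathbb R^m$ contains a ball of radius $m^{-a}$ and that $G_m$ is $m^a$-regular.

**Example 1** The budget sets $K_m=\{x\in\mathbb R^m_+:\sum_jx_j\le1/2\}$ contain balls of radius $1/(4m)$. The cost $C_x(y)=\langle x,y\rangle$ gives a $3$-regular $G_m$. This family qualifies with $a=3$, and the starting point of (6) is $x^0=0$.

Call a response method *polynomial* for the family if it has two properties. Its number of queries is bounded by a polynomial in $m$, $L$ and $1/\varepsilon$. For all $m\ge2$, $L\ge m^a$, $0<\varepsilon<1$ and $F\in\mathcal F(K_m,L)$, its output is within $\varepsilon$ of $x^*$ with probability at least $2/3$.

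**Corollary 1** *For every such family, the following assertions hold.*

- (i) *Given $\Lambda\subset[0,\infty)$, there is a polynomial method using only weights in $\Lambda$ if and only if $\Lambda$ is dense in $[0,\infty)$.*
- (ii) *Some polynomial method uses $O(L^7\log2L)$ different weights. Conversely, let $L=m^{C(a+1)}$ and $\varepsilon=1/L$. For every polynomial method and all large $m$, there is a problem in $\mathcal F(K_m,L)$ on which it uses at least $L^c$ different weights with probability at least $1/2$. Here $c=1/(3C(a+1))$.*

*Proof* If $\Lambda$ is dense, choose $\lambda_0\in\Lambda\cap[144L^5,145L^5]$ and

$$\lambda_{k+1}\in\Lambda\cap\big[(1-\kappa)\lambda_k,(1-\kappa/2)\lambda_k\big],$$

and apply Theorem 1. The first statement of (ii) is Remark 1.

Now consider any polynomial method. For large $m$, Theorem 2 applies with $\ell=\lfloor m^{1/5}\rfloor$, $D=\lfloor m^{1/8}\rfloor$ and $L_0=m^a$. With $\varepsilon=1/L$, the method makes fewer than $2^D$ queries, and $\ell^22^{-D}\le1/6$. Hence, on some problem, it makes all $\ell^2$ visits with probability at least $1/2$. Since $\ell^2\ge m^{1/3}=L^c$, this proves (ii).

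A set that is not dense misses one of the intervals in (7) for all large $\ell$. This completes the proof of (i). $\square$

For instance, a household restricted to the weights $1/k$, or to zero and the integer powers of two, has no polynomial strategy, however it uses its past observations.

## 6 Conclusion

For smooth, strongly monotone and strongly convex problems, a strongly skew-symmetric regularizer lets best responses reach the solution in polynomially many steps. In the high-dimensional worst case, every polynomial response method must visit many of the regularized solutions. The number of weights required lies between two positive powers of the condition number.

We have not determined the exact power, and the constants in Theorem 2 make it an asymptotic statement. It concerns inverse-polynomial accuracy, and its utilities need not be increasing in the activities. Whether the same phenomenon occurs for narrower classes of household production functions remains open.
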